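# A Short Proof of the Error Bound for Gap-based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the GapE algorithm of Gabillon, Ghavamzadeh, Lazaric and Bubeck, which seeks the best arm of each of several bandits under a shared budget. Their error bound, and a recent refinement of it, are proved by an induction over the rounds. We give a direct proof with no induction and no case analysis. It rests on one observation: the estimated gap of the arm being pulled is accurate to within half of that arm's own exploration term. The proof covers the unmodified algorithm over the whole original parameter range, and improves the bound from $2MKn\,e^{-a/64}$ to $2MKn\,e^{-a/8}$. The same argument proves and strengthens the bound for the variance-aware algorithm GapE-V.

## 1 Introduction

Suppose that a trial with room for $n$ patients must select one of $K$ treatments for each of $M$ patient groups. Some groups need far more data than others, and the experimenter does not know beforehand which ones. Gabillon et al. [6] modeled this task as *multi-bandit best arm identification* and designed the Gap-based Exploration (GapE) algorithm for it. Their main result [6, Theorem 1] says that, on a problem of complexity $H$, GapE with exploration parameter $0<a\le \frac49\frac{n-MK}{H}$ errs with probability at most $2MKn\exp(-a/64)$.

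The obstacle in the analysis is that the estimated gap of an arm involves other arms, which may have been sampled much less. In [6] this is handled by an inequality relating the sample counts of every two arms, maintained by induction over time. The inductive step needs an upper and a lower bound on the estimated gaps, and each is proved in four cases. The closest later work is by Antos, Millinghoffer and Antal [1], who repair and streamline that proof, improve its constants, and extend it to bandits with shared pulls. Their proof is also inductive. Simpler analyses are known for other algorithms, such as the elimination strategy SAR [3], whose exponent can be worse by a factor of order $\log(MK)$, and UGapE [5], which has different sampling and recommendation rules. These give no bound for GapE.

In this paper, we show that no comparison of sample counts over time is needed. The fact that an arm has the largest index already makes its estimated gap accurate. A counting argument then gives one round in which every index is nonpositive, and that round determines the final answer.

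Several ingredients are borrowed. The form of the concentration event and the accounting of the budget come from [6] and from the analysis of UCB-E [2]. Examining the last pull of an arm that received at least its share of the budget is the device used by Locatelli, Gutzeit and Carpentier [8] for thresholding bandits, where the gap of an arm does not involve the other arms. The analysis of UGapE [5] also bounds an index through the pulled arm and relies on a single good round. Certifying a best arm by separated confidence intervals is standard in elimination methods [4]. Our contribution is inequality (3) for the GapE index, which makes these ideas applicable to GapE itself.

## 2 Problem Setup

We use the setting of [6]. There are $M$ bandits with $K\ge2$ arms each. Arm $k$ of bandit $m$ has a reward distribution on $[0,b]$ with mean $\mu_{mk}$ and variance $\sigma_{mk}^2$, and bandit $m$ has a unique best arm $k_m^*$.

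In each round $t=1,\dots,n$, the forecaster pulls one bandit-arm pair. The $s$-th pull of $(m,k)$ reveals the $s$-th term of an i.i.d. sequence $X_{mk}(1),X_{mk}(2),\dots$ of rewards. Let $\bar X_{mk}(s)$ be the average of the first $s$ terms, $T_{mk}(t)$ the number of pulls of $(m,k)$ in the first $t$ rounds, and $\widehat\mu_{mk}(t)=\bar X_{mk}(T_{mk}(t))$. The gaps, the estimated gaps and the complexity are

$$
\Delta_{mk}=\Big|\max_{j\ne k}\mu_{mj}-\mu_{mk}\Big|,\qquad
\widehat\Delta_{mk}(t)=\Big|\max_{j\ne k}\widehat\mu_{mj}(t)-\widehat\mu_{mk}(t)\Big|,\qquad
H=\sum_{m,k}\frac{b^2}{\Delta_{mk}^2}.
$$

After round $n$, the forecaster recommends an arm $J_m(n)$ in each bandit. Its performance is measured by $\ell(n)=\max_m\mathbb P\big(J_m(n)\ne k_m^*\big)$, which is at most $\mathbb P\big(\exists m: J_m(n)\ne k_m^*\big)$.

## 3 The Gap-based Exploration Algorithm

Fig. 1 recalls GapE. We call its exploration term

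$$
w_{mk}(t)=b\sqrt{a/T_{mk}(t)} \tag{1}
$$

the *width* of the pair $(m,k)$. A pair that has never been pulled has index $+\infty$, so the first $MK$ rounds pull each pair once. Ties are broken arbitrarily.

> **Parameters:** budget $n$, exploration parameter $a$, range $b$.
>
> **For** $t=0,\dots,n-1$: in round $t+1$, pull a pair $(m,k)$ maximizing the index $w_{mk}(t)-\widehat\Delta_{mk}(t)$.
>
> **Return** $J_m(n)\in\arg\max_k\widehat\mu_{mk}(n)$ for each bandit $m$.

Figure 1: The GapE algorithm of [6].

### 3.1 Theoretical Analysis

**Theorem 1.** *For every $0<a\le\frac49\frac{n-MK}{H}$, GapE satisfies*

$$
\ell(n)\le\mathbb P\big(\exists m: J_m(n)\ne k_m^*\big)\le 2MKn\exp\Big(-\frac a8\Big).
$$

*At $a=\frac49\frac{n-MK}{H}$, the bound equals $2MKn\exp\big(-\frac{n-MK}{18H}\big)$.*

**Remark 1 (Comparison with earlier bounds).** Theorem 1 has the hypotheses of [6, Theorem 1] and an exponent eight times as large, so it implies that result. With their own tuning of $a$, Antos et al. [1] obtain the exponent $\frac{n-MK+1}{59H-50}$ for GapE, and $\frac{n-MK+1}{41H-36}$ for a variant that starts with 152 pulls of each arm. The constant $18$ above is the one proved in [2] for UCB-E on a single bandit.

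**Remark 2 (Comparison with the original proof).** The proof in [6] shows that every arm is pulled often enough, and for this it must control the estimated gaps of the arms that are *not* being pulled. That is where its induction hypothesis is used. The proof below compares an estimated gap with a true gap only for the pulled arm. Its only external tool is Hoeffding's inequality [7]: for $\varepsilon>0$, $\mathbb P\big(|\bar X_{mk}(s)-\mu_{mk}|\ge\varepsilon\big)\le2\exp(-2s\varepsilon^2/b^2)$.

*Proof of Theorem 1.* **Step 1 (Concentration).** Let $\mathcal E$ be the event that $|\bar X_{mk}(s)-\mu_{mk}|<\frac b4\sqrt{a/s}$ for all $m,k$ and all $1\le s\le n$. By Hoeffding's inequality and a union bound, $\mathcal E$ fails with probability at most $2MKn\,e^{-a/8}$. We assume $\mathcal E$ from now on and show that all recommendations are correct. Since widths never increase,

$$
|\widehat\mu_{mk}(t')-\mu_{mk}|<\tfrac14 w_{mk}(t)\qquad\text{for all } m,k \text{ and } MK\le t\le t'\le n. \tag{2}
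$$

**Step 2 (The pulled arm has an accurate gap).** We claim that if $t\ge MK$ and $(p,i)$ is pulled in round $t+1$, then

$$
|\widehat\Delta_{pi}(t)-\Delta_{pi}|\le\tfrac12 w_{pi}(t). \tag{3}
$$

Drop $p$ and $t$ from the notation, and put $\theta=\max_{k\ne i}\mu_k$ and $\widehat\theta=\max_{k\ne i}\widehat\mu_k$. Then $\Delta_i=|\theta-\mu_i|$ and $\widehat\Delta_i=|\widehat\theta-\widehat\mu_i|$. By (2), it suffices to show that $|\theta-\widehat\theta|\le w_i/4$.

Let $k\ne i$. The number $\max_{j\ne k}\widehat\mu_j$ is at least $\widehat\mu_i$ and at most $\max(\widehat\mu_i,\widehat\theta)$, so it is within $\widehat\Delta_i$ of $\widehat\theta$. The triangle inequality gives $\widehat\Delta_k\le\widehat\Delta_i+(\widehat\theta-\widehat\mu_k)$. Since arm $i$ has the largest index,

$$
w_k\le w_i+\widehat\Delta_k-\widehat\Delta_i\le w_i+(\widehat\theta-\widehat\mu_k). \tag{4}
$$

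By (2), (4) and $\widehat\mu_k\le\widehat\theta$, every $k\ne i$ satisfies $\mu_k\le\widehat\mu_k+w_k/4\le\widehat\theta+w_i/4$. Hence $\theta\le\widehat\theta+w_i/4$. For an arm $k\ne i$ with $\widehat\mu_k=\widehat\theta$, inequality (4) reads $w_k\le w_i$, so $\theta\ge\mu_k\ge\widehat\theta-w_i/4$. This proves (3).

**Step 3 (In some round, no index is positive).** The condition on $a$ says that

$$
\sum_{m,k}\big(T_{mk}(n)-1\big)=n-MK\ \ge\ \sum_{m,k}\frac{9ab^2}{4\Delta_{mk}^2}.
$$

So some pair $(p,i)$ has $T_{pi}(n)-1\ge 9ab^2/(4\Delta_{pi}^2)>0$. Let $t+1$ be the round of its last pull. This is not its first pull, so $t\ge MK$. As $T_{pi}(t)=T_{pi}(n)-1$, we have

$$
w_{pi}(t)\le\tfrac23\Delta_{pi}. \tag{5}
$$

By (3) and (5), $\widehat\Delta_{pi}(t)\ge\Delta_{pi}-\frac12w_{pi}(t)\ge w_{pi}(t)$. Thus the largest index in round $t+1$ is nonpositive, that is,

$$
w_{mk}(t)\le\widehat\Delta_{mk}(t)\qquad\text{for all } m,k. \tag{6}
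$$

**Step 4 (That round determines the answer).** Fix a bandit $m$, and let $j$ be an arm with the largest estimated mean at this time $t$. Take any $k\ne j$ and put $D=\widehat\mu_{mj}(t)-\widehat\mu_{mk}(t)$. Then $\widehat\Delta_{mj}(t)\le D=\widehat\Delta_{mk}(t)$, so by (6) both arms have width at most $D$ at time $t$. Applying (2) to both arms, first with $t'=t$ and then with $t'=n$, gives

$$
\mu_{mj}-\mu_{mk}>D/2\ge0,\qquad\quad
\widehat\mu_{mj}(n)-\widehat\mu_{mk}(n)>\mu_{mj}-\mu_{mk}-D/2>0 .
$$

Since $k\neq j$ was arbitrary, $k_m^*=j=J_m(n)$. $\square$

### 3.2 Extensions

**GapE with variance (GapE-V).** The proof used the formula (1) only to obtain (2) and (5). It therefore applies to any width with these two properties. An example is the GapE-V algorithm of [6], which pulls each pair twice and then follows Fig. 1 with the width $w_{mk}(t)=W_{mk}(T_{mk}(t))$, where

$$
W_{mk}(s)=\sqrt{\frac{2a\,V_{mk}(s)}{s}}+\frac{7ab}{3(s-1)}
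$$

and $V_{mk}(s)=\frac1{s-1}\sum_{r=1}^s\big(X_{mk}(r)-\bar X_{mk}(s)\big)^2$ is the sample variance. The corresponding complexity is

$$
H^\sigma=\sum_{m,k}H^\sigma_{mk},\qquad
H^\sigma_{mk}=\frac{\big(\sigma_{mk}+\sqrt{\sigma_{mk}^2+(16/3)\,b\Delta_{mk}}\big)^2}{\Delta_{mk}^2}.
$$

**Theorem 2.** *For every $0<a\le\frac89\frac{n-2MK}{H^\sigma}$, GapE-V satisfies*

$$
\ell(n)\le\mathbb P\big(\exists m: J_m(n)\ne k_m^*\big)\le 4MKn\exp\Big(-\frac a{16}\Big).
$$

*At $a=\frac89\frac{n-2MK}{H^\sigma}$, the bound equals $4MKn\exp\big(-\frac{n-2MK}{18H^\sigma}\big)$.*

This implies [6, Theorem 2], which gives $6MKn\exp(-9a/4096)$ over the same range of $a$. The two required properties are checked in Appendix A.

## 4 Conclusion

The guarantees for GapE and GapE-V both follow from looking at a single round. The selection rule allows a competing arm to be wider than the pulled arm only by the amount by which it trails the strongest competitor, as (4) states. This fact replaces the induction and the eight cases of the original analysis, and it also yields better constants. As in [6], tuning $a$ requires an upper bound on the complexity. We have not analyzed the adaptive variants that estimate the complexity online.

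## References

[1] A. Antos, A. Millinghoffer, and P. Antal. Semi-overlapping multi-bandit best arm identification for sequential support network learning. arXiv:2512.24959.

[2] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Conference on Learning Theory*, pages 41–53, 2010.

[3] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. In *International Conference on Machine Learning*, 2013. arXiv:1205.3181.

[4] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[5] V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *Advances in Neural Information Processing Systems 25*, pages 3212–3220, 2012.

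[6] V. Gabillon, M. Ghavamzadeh, A. Lazaric, and S. Bubeck. Multi-bandit best arm identification. In *Advances in Neural Information Processing Systems 24*, pages 2222–2230, 2011. Full version: INRIA Technical Report 00632523.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *International Conference on Machine Learning*, 2016. arXiv:1605.08671.

[9] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample-variance penalization. In *Conference on Learning Theory*, 2009.

## A Proof of Theorem 2

We omit the subscripts of a pair when no confusion can arise. We use the same two concentration results as [6], namely Bennett's inequality and the concentration of the sample standard deviation [9, Theorems 3 and 10]. They state that, for $s\ge2$ i.i.d. samples in $[0,b]$ and any $x>0$, each of the inequalities

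$$
|\bar X(s)-\mu|\le\sigma\sqrt{\frac{2x}{s}}+\frac{bx}{3s},\qquad\quad
\big|\sqrt{V(s)}-\sigma\big|\le b\sqrt{\frac{2x}{s-1}} \tag{7}
$$

fails with probability at most $2e^{-x}$.

**Step 1 (Property (2)).** Take $x=a/16$. Outside an event of probability at most $4MKn\,e^{-a/16}$, both inequalities in (7) hold for all pairs and all $2\le s\le n$. Assume that they do. By the second one, replacing $\sqrt{V(s)}$ with $\sigma$ changes $W(s)$ by at most $\frac{ab}{2(s-1)}$. Hence

$$
\sigma\sqrt{\frac{2a}{s}}+\frac{11\,ab}{6(s-1)}\ \le\ W(s)\ \le\ \sigma\sqrt{\frac{2a}{s}}+\frac{17\,ab}{6(s-1)}. \tag{8}
$$

For $2\le s\le s'\le n$, the first inequality in (7) now gives

$$
4\,|\bar X(s')-\mu|\le\sigma\sqrt{\frac{2a}{s}}+\frac{ab}{12s}<W(s).
$$

So (2) holds for $2MK\le t\le t'\le n$.

**Step 2 (Property (5)).** We have $\sum_{m,k}(T_{mk}(n)-2)=n-2MK\ge\frac98aH^\sigma$. So some pair $(p,i)$ has $T_{pi}(n)-2\ge\frac98aH^\sigma_{pi}>0$. Let $t+1$ be the round of its last pull. This is at least its third pull, so $t\ge2MK$.

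Put $s=T_{pi}(t)=T_{pi}(n)-1$ and $v=2/\sqrt{H^\sigma_{pi}}$. Then $\frac{2a}{s-1}\le\frac49v^2$. By the quadratic formula, $\sigma_{pi}v+\frac43bv^2=\Delta_{pi}$. Therefore (8) gives

$$
w_{pi}(t)\le\tfrac23\sigma_{pi}v+\tfrac{17}{27}bv^2\le\tfrac23\Big(\sigma_{pi}v+\tfrac43bv^2\Big)=\tfrac23\Delta_{pi},
$$

which is (5).

**Step 3 (Conclusion).** At this time $t$, we argue exactly as in the proof of Theorem 1. Property (2) gives (3), inequalities (3) and (5) give (6), and (2) and (6) give $J_m(n)=k_m^*$ for every $m$. $\square$
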